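# A Short Proof of Boosting with Online Binary Learners for the Multiclass Bandit Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit online multiclass prediction with bandit feedback, where a learner is told only whether its guess was right. Chen, Lin and Lu (2014) showed that online binary learners with a small advantage can be boosted into an accurate learner for this problem. We give a short, self-contained proof of their theorem, with the same algorithm, assumption and parameters. The proof tracks one quantity, the importance-weighted number of binary errors that the algorithm observes. Two telescoping sums bound this quantity on every run, and one application of Azuma's inequality relates it to the true number of errors. We also show that if the example weights may be changed, both sums can be dropped, and a single weak learner achieves a better bound.

## 1. Introduction

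A system that shows one item to a user learns whether that item was welcome, but not which item it should have shown. Kakade et al. (2008) studied this situation as online multiclass prediction with bandit feedback. Chen et al. (2014) brought boosting to the problem, building on their full-information booster (Chen et al., 2012) and on SmoothBoost (Servedio, 2003). For $K$ classes, exploration rate $\delta$ and binary weak learners of advantage $2\gamma$, their algorithm combines $\mathcal O(K/(\delta^2\gamma^2))$ weak learners. Over a long enough horizon $T$, it makes $\mathcal O(K\delta T/\gamma)$ errors with probability $1-3\delta$.

Their proof compares each part of the bandit algorithm with its full-information counterpart. One martingale argument handles the example weights, a second handles the voting weights, and a Chernoff bound handles exploration. These steps are linked through a reference ensemble, whose size is a random index that depends on the whole run. The bound on that index rests on an adaptation of a lemma of Servedio (2003), whose proof is omitted.

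We know of no other proof of this theorem. Later work analyzes different boosters under different assumptions. Beygelzimer et al. (2015), Brukhim et al. (2020) and Noarov & Roth (2026) treat binary prediction with full information. Zhang et al. (2019) treat bandit feedback, using multiclass weak learners trained on estimated cost vectors.

Our starting point is that neither kind of weight needs to be compared with its full-information value. Each step reveals one binary example with an importance weight, and the weak-learning assumption applies directly to this revealed sequence. Let $M$ be the weighted number of errors of the combined vote on that sequence. If $M$ is large, the voting rule forces *every* weak learner to receive a large total weight. The weak-learning assumption, however, forces *some* weak learner to receive a small total weight. Both statements hold on every run, so probability is needed only once, to pass from $M$ to the number of multiclass errors. This removes the random index and the concentration arguments for both kinds of weights. Servedio's lemma is replaced by a direct calculation.

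The ingredients have precedents. Importance weighting is standard for bandits (Auer et al., 2002). Lemma 2 starts from the usual calculation for multiplicative weights (Freund & Schapire, 1997). Like Chen et al. (2014), it uses the fact that an example with a small average margin gets full weight. The potential in Lemma 3 is a rescaling of that of Kalai & Kanade (2009). Telescoping a potential across online learners, to show that they cannot all be heavily weighted, follows the analysis of AdaBoost.OL by Beygelzimer et al. (2015). Our contribution is to carry out the whole argument on the revealed sequence.

## 2. Boosting in the bandit setting

There are $K\ge2$ classes and $T$ steps. At step $t$, an adversary fixes an example $(x_t,y_t)$, possibly depending on the past, and shows $x_t$. The learner predicts $\hat y_t$ and is told whether $\hat y_t=y_t$. An *error* is a step with $\hat y_t\ne y_t$.

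The one-versus-rest reduction turns $(x_t,y_t)$ into $K$ binary examples $((x_t,k),y_{tk})$, where $y_{tk}=1$ for $k=y_t$ and $y_{tk}=-1$ for the other classes. The feedback always reveals the binary label for $k=\hat y_t$.

We write $[n]=\{1,\dots,n\}$ and use $\mathbf 1[\cdot]$ for an indicator. We need two standard facts. The first is

$$e^x\le 1+x+x^2\qquad\text{for }|x|\le1. \tag{1}$$

The second is the inequality of Azuma (1967), in its supermartingale form. Suppose $D_1,\dots,D_T$ are adapted to a filtration $(\mathcal F_t)$, with $|D_t|\le b$ and $\mathbb E[D_t\mid\mathcal F_{t-1}]\le0$. Then for every $\lambda>0$,

$$\Pr\Big[\sum_t D_t>\lambda\Big]\le e^{-\lambda^2/(2b^2T)}. \tag{2}$$

## 3. Online weak learners

At step $t$, a binary weak learner offers a prediction $h_t(x_t,k)\in[-1,1]$ for each class $k$. It is then trained on the binary examples, with weights $w_{tk}\in[0,B]$. Examples of weight zero are withheld from it. The assumption of Chen et al. (2014) is the following, where $c>0$ is a constant and $0<\gamma<1/2$.

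**Assumption 1.** *Some online learner* WL *has the following property. Whenever its weights satisfy $\sum_{t,k}w_{tk}\ge cKB/\gamma^2$, its predictions satisfy*

$$\sum_{t,k}w_{tk}\,y_{tk}\,h_t(x_t,k)\ \ge\ 2\gamma\sum_{t,k}w_{tk}.$$

As in their paper, this guarantee holds for every sequence of weights and has no failure probability. We invoke it only on the stream of examples actually presented. It promises nothing when the total weight is small.

## 4. The bandit boosting algorithm

We keep the parameters of Chen et al. (2014). The exploration rate satisfies $0<\delta\le\gamma$; for larger $\delta$, the target bound $K\delta T/\gamma$ exceeds $T$. The number of weak learners is $N=\Theta(K/(\delta^2\gamma^2))$, and our proof allows any constant here. Let

$$B=\frac K\delta,\qquad \theta=\frac{\gamma}{2+\gamma},\qquad \eta=\frac{\delta^3}{K},\qquad \phi(z)=\min\{(1-\gamma)^{z/2},1\}.$$

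---

**Algorithm 1** (Chen et al., 2014)

Start $N$ copies of WL, and set $\alpha_{1k}^{(i)}=1/N$ for $k\in[K]$ and $i\in[N]$. For $t=1,\dots,T$:

1. Compute the scores $f_{tk}=\sum_i\alpha_{tk}^{(i)}h_t^{(i)}(x_t,k)$, and let $H_t$ be a class of highest score.
2. Draw $\hat y_t$ from the distribution $p_t(k)=(1-\delta)\mathbf 1[k=H_t]+\delta/K$.
3. For $k=\hat y_t$, obtain $y_{tk}$ from the feedback and set
$$q_t=\frac1{p_t(k)},\qquad \mu_t=y_{tk}f_{tk},\qquad u_t^{(i)}=y_{tk}h_t^{(i)}(x_t,k),\qquad z_t^{(i)}=\sum_{j=1}^{i}\big(u_t^{(j)}-\theta\big).$$
4. For the same $k$, train copy $i$ on $((x_t,k),y_{tk})$ with weight $w_t^{(i)}=q_t\,\phi(z_t^{(i-1)})$, where $z_t^{(0)}=0$.
5. For the same $k$, set $g_t=q_t\mathbf 1[\mu_t<\theta]$ and
$$\alpha_{(t+1)k}^{(i)}=\alpha_{tk}^{(i)}\,e^{\eta g_tu_t^{(i)}}/Z_t,$$
where $Z_t$ makes these $N$ numbers sum to one.

The other classes get example weight zero, and keep their hypotheses and voting weights.

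---

Only the notation differs from the original. Step 4 is their equations (2)–(4). Step 5 is their equation (6), with the subgradient of the hinge loss written out. When $\mu_t=\theta$, another choice of subgradient gives some $g_t\in[0,q_t]$, and the proof below covers every such choice.

Note that $q_t\le B$, so all example weights lie in $[0,B]$. We define

$$M=\sum_t q_t\mathbf 1[\mu_t\le0]\qquad\text{and}\qquad W^{(i)}=\sum_t w_t^{(i)}.$$

Thus $M$ is the weighted number of observed binary errors, and $W^{(i)}$ is the total weight given to copy $i$. We begin with the only probabilistic step, which does not depend on how the scores are produced.

**Lemma 1.** *With probability at least $1-e^{-\delta^4T/(8K^2)}$, the number of errors is at most $M+2\delta T$.*

*Proof.* Let $\mathbb E_t$ denote expectation given everything fixed before $\hat y_t$ is drawn, including $y_t$. If $y_{tk}f_{tk}>0$ for all $k$, then $y_t$ is the only class with a positive score, so $H_t=y_t$. Therefore

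$$\mathbb E_t\big[q_t\mathbf 1[\mu_t\le0]\big]=\sum_k\mathbf 1[y_{tk}f_{tk}\le0]\ \ge\ \mathbf 1[H_t\ne y_t]\ \ge\ \mathbb E_t\big[\mathbf 1[\hat y_t\ne y_t]\big]-\delta.$$

Now apply (2) to $D_t=\mathbf 1[\hat y_t\ne y_t]-q_t\mathbf 1[\mu_t\le0]-\delta$, with $b=2B$ and $\lambda=\delta T$. □

The next two lemmas hold on every run. The first says that $M$ can be large only if every weak learner is heavily weighted.

**Lemma 2.** *Let $R=(K\ln N)/\eta+\eta B^2T$. Then $\theta M\le R+2W^{(i)}$ for every $i\in[N]$.*

*Proof.* For $i=1$ we have $M\le\sum_tq_t=W^{(1)}$, so let $i\ge2$.

Since $\eta g_t\le\eta B\le1$, inequality (1) gives $\ln Z_t\le Z_t-1\le\eta g_t\mu_t+\eta^2B^2$. Hence, for each $j\in[N]$, step $t$ adds at least $\eta g_t(u_t^{(j)}-\mu_t)-\eta^2B^2$ to $\sum_k\ln\alpha_{tk}^{(j)}$. This sum starts at $-K\ln N$ and is never positive, so

$$\sum_t g_t\big(u_t^{(j)}-\mu_t\big)\le R.$$

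Averaging over $j=1,\dots,i-1$ and rearranging gives

$$\sum_t g_t(\theta-\mu_t)\ \le\ R+\sum_t g_t\cdot\frac{-z_t^{(i-1)}}{i-1}.$$

Each term on the left is nonnegative, and is at least $\theta q_t$ when $\mu_t\le0$. The left side is therefore at least $\theta M$. A term on the right can be positive only when $z_t^{(i-1)}<0$. In that case $w_t^{(i)}=q_t$, and the term is at most $(1+\theta)q_t\le2w_t^{(i)}$. □

The second says that some weak learner is lightly weighted.

**Lemma 3.** *Under Assumption 1,*

$$\min_{i\in[N]}W^{(i)}\le\max\Big\{\frac{cKB}{\gamma^2},\ \frac{4BT}{\gamma^2N}\Big\}.$$

*Proof.* Write $\phi(z)=\min\{e^{-az},1\}$ with $a=-\frac12\ln(1-\gamma)$. As $\gamma<1/2$, we have $\gamma/2\le a\le\gamma\ln2$. The function $\Phi(z)=\int_z^\infty\phi(s)\,ds$ is positive, and $\Phi(0)=1/a\le2/\gamma$.

Because $e^{az}\phi(z)$ is nondecreasing, $\phi(z+s)\ge\phi(z)e^{-as}$ for $s\ge0$, and the reverse inequality holds for $s\le0$. So for $v$ of either sign with $|av|\le1$, using (1) in the last step,

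$$\Phi(z)-\Phi(z+v)=\int_0^v\phi(z+s)\,ds\ \ge\ \phi(z)\,\frac{1-e^{-av}}a\ \ge\ \phi(z)\,(v-av^2).$$

Take $z=z_t^{(i-1)}$ and $v=u_t^{(i)}-\theta$. Since $\theta\le1/5$, we have $|v|\le6/5$, which gives $|av|\le1$ and $av^2\le(1.44\ln2)\gamma<\gamma$. Since also $\theta\le\gamma/2$, multiplying by $q_t$ yields

$$w_t^{(i)}\Big(u_t^{(i)}-\frac{3\gamma}2\Big)\ \le\ q_t\Big(\Phi\big(z_t^{(i-1)}\big)-\Phi\big(z_t^{(i)}\big)\Big).$$

Sum over $i$ and $t$. The right side telescopes to at most $\Phi(0)\sum_tq_t\le2BT/\gamma$. If some $W^{(i)}$ is below $cKB/\gamma^2$, we are done. Otherwise Assumption 1 gives $\sum_tw_t^{(i)}u_t^{(i)}\ge2\gamma W^{(i)}$ for every $i$. The left side then sums to at least $\frac\gamma2N\min_iW^{(i)}$, and the bound follows. □

Together with $1/\theta\le3/\gamma$, Lemmas 2 and 3 show that on every run

$$M\ \le\ \frac3\gamma\left(K\delta T+\frac{K^2\ln N}{\delta^3}+\frac{2cK^2}{\delta\gamma^2}+\frac{8KT}{\delta\gamma^2N}\right). \tag{3}$$

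Now let $T\ge c_0(K^2/\delta^4)\ln(K/\delta)$ with $c_0\ge8$. Since $\delta\le\gamma$, we have $\ln N=\mathcal O(\ln(K/\delta))$ and $1/(\delta\gamma^2)\le1/\delta^3$, so the second and third terms in parentheses are $\mathcal O(\delta T)$. The fourth is $\mathcal O(\delta T)$ by the choice of $N$. Hence $M=\mathcal O(K\delta T/\gamma)$. By Lemma 1, the number of errors is at most $M+2\delta T$, except with probability at most $(\delta/K)^{c_0/8}\le\delta$. This proves the theorem of Chen et al. (2014), with $\delta$ in place of their failure probability $3\delta$.

**Theorem 1.** *Under Assumption 1, let $T\ge c_0(K^2/\delta^4)\ln(K/\delta)$ for a sufficiently large constant $c_0$. With probability at least $1-\delta$, Algorithm 1, run with its $\mathcal O(K/(\delta^2\gamma^2))$ weak learners, makes $\mathcal O(K\delta T/\gamma)$ errors.*

The last term in parentheses in (3) only needs to be $\mathcal O(K\delta T)$. The same conclusion therefore holds with $N=\lceil1/(\delta^2\gamma^2)\rceil$, which saves a factor of $K$.

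## 5. A single weak learner

Lemmas 2 and 3 account for the two update rules of Algorithm 1. If one asks only for *some* bandit algorithm with the guarantee of Theorem 1, Lemma 1 suffices. Take $N=1$, so that $\mu_t=u_t^{(1)}$, and replace the weight in step 4 by

$$w_t^{(1)}=q_t\mathbf 1[\mu_t\le0].$$

**Theorem 2.** *Under the hypotheses of Theorem 1, this algorithm makes at most $3\delta T$ errors with probability at least $1-\delta$.*

*Proof.* The weak learner receives total weight $M$, and $\sum_tw_t^{(1)}u_t^{(1)}\le0$. Assumption 1 therefore forces $M<cKB/\gamma^2\le cK^2/\delta^3$, which is at most $\delta T$ when $c_0\ge c$. Now apply Lemma 1. □

Training only on mistakes is a classical device (see Littlestone, 1988), and Beygelzimer et al. (2019) use it for one-versus-rest Perceptrons with bandit feedback. The closest boosting argument is that of Noarov & Roth (2026). In the binary full-information setting, they use one learner with a regret guarantee and apply a weak-learning condition to the forecaster's own mistake weights.

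Theorem 2 relies on the fact that Assumption 1 covers all weight sequences, including those chosen after seeing the learner's current prediction. A randomized learner with only a high-probability guarantee need not have this property. Section 4 does not use it, since there the guarantee is needed only for the weights that Algorithm 1 generates.

## 6. Conclusion

The boosting theorem of Chen et al. (2014) follows from two deterministic inequalities about the examples their algorithm observes, together with one martingale bound. There is no need to show that its example weights or voting weights approximate their full-information values. Under the same assumption, the martingale bound alone turns one weak learner, trained on its observed mistakes, into a bandit learner with error rate at most $3\delta$.
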